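\documentclass[runningheads,letterpaper,oribibl]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}

\begin{document}
\title{Smaller Exponents for the Exact Shapley Value in Knapsack Budgeted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smaller Exponents for Knapsack Budgeted Games}
\institute{}
\maketitle

\begin{abstract}
We study the exact Shapley value in knapsack budgeted games, where a coalition is worth the largest weight it can pack into a bin of size $B$. For $n$ agents and a bound $W$ on the values, the algorithm of Bhagat, Kim, Muthukrishnan and Weinsberg takes time $O(B(W+1)^{B+1}n^2)$. We improve the exponent in two ways. Let $L$ and $P$ be the largest length and the largest weight of an agent. First, $n^4(2+\min\{n,P\})^{O(L\log 2L)}$ arithmetic operations suffice for every bin size. For bounded lengths this is polynomial time, even with binary weights. Second, for arbitrary lengths, time $2^{O(B\log^2B)}P^{O(B/\log^{1/33}B)}n^{O(1)}$ suffices, so the degree in the weights is sublinear in $B$. We also show that the problem is strongly \#P-hard. Unless $\mathrm{FP}=\#\mathrm P$, this rules out the pseudo-polynomial algorithm whose existence they left open. Finally, lowering the degree in our second bound to $O(B^{1-\epsilon})$ would solve 3-SAT with $m$ clauses in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.
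\end{abstract}

\section{Introduction}
The Shapley value~\cite{Shapley} divides the profit of a group by paying each agent its average marginal contribution. The average is taken over exponentially many coalitions, so using it in a large game requires an algorithm that exploits the structure of the game. Weighted voting games are the standard example. There the problem is \#P-hard~\cite{Deng}, but dynamic programming solves it in pseudo-polynomial time~\cite{Matsui}.

Bhagat, Kim, Muthukrishnan and Weinsberg~\cite{BKMW} introduced knapsack budgeted games. Each of $n$ agents has a length and a weight, and a coalition is worth the largest weight of a subset that fits into a bin of size $B$. They proved that computing the Shapley value is NP-hard. Their main theorem computes it in time
\begin{equation}\label{eq:old}
O\bigl(B(W+1)^{B+1}n^2\bigr)
\end{equation}
per agent, where $W$ is an upper bound on the value of a coalition. The exponent restricts this result to small bins. With lengths in $\{1,2\}$ and $B=n$, for example, it is no better than listing all coalitions. They left open whether there is a pseudo-polynomial algorithm, and whether polynomial time is possible when $n\gg B$. Dotsenko~\cite{Dotsenko} later found explicit formulas in special cases. We know of no earlier improvement to~\eqref{eq:old}.

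A separate literature solves single knapsack instances in time governed by the largest item. It starts from the fact that some optimal solution is close to the greedy one~\cite{EW,PRW}, and sharpens this fact using additive combinatorics~\cite{CLMZ,Bringmann,Jin}. Closest to our work is a theorem of He and Xu~\cite[Theorem~6]{HeXu}: for lengths at most $L$, one can find $\widetilde O(L)$ items outside which the two solutions agree. The Shapley value involves $2^n$ instances, each with its own greedy solution. We therefore prove a one-pass version of their theorem that a counting algorithm can run on all coalitions together.

We also use the method behind the recent refutations of the Exponential Time Hypothesis and its counting version~\cite{OpenAI,Ring}, which evaluates sparse sums of products in subexponential time. The natural description of a knapsack game is not sparse, and our contribution here is the reduction to sparse sums. We include a proof of the weak form of the method that we need, so that no result below depends on those preprints.

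\paragraph{\bf Our Contributions.}
Let $L\le B$ be the largest length and $P\le W$ the largest weight. All our algorithms are deterministic and exact.
\begin{itemize}
\item We remove the bin size from the running time. The Shapley value can be computed with $n^4(2+\min\{n,P\})^{O(L\log 2L)}$ arithmetic operations, and also with $n^4L(2+\min\{n,L\})^{O(P\log 2P)}$ (Theorem~\ref{thm:small}). Thus the problem is polynomial for bounded lengths and pseudo-polynomial for bounded weights.

\item For arbitrary lengths, we lower the degree in the weights from $B+1$ to $O(B/\log^{1/33}B)$, at the price of a factor $2^{O(B\log^2B)}n^{O(1)}$ (Theorem~\ref{thm:sub}). This gain is asymptotic and concerns large weights. A simpler bound improves on~\eqref{eq:old} for all weights (Proposition~\ref{prop:profiles}).

\item We show that the problem is \#P-hard even when $B,W\le n^\epsilon$. Unless $\mathrm{FP}=\#\mathrm P$, this answers both questions above in the negative, reading $n\gg B$ as any fixed polynomial gap. We also show that the exponent must grow with $B$ unless $\mathrm{FPT}=\mathrm W[1]$, and that degree $O(B^{1-\epsilon})$ in Theorem~\ref{thm:sub} would solve 3-SAT with $m$ clauses in time $2^{O(m^{1-\delta})}$ (Theorem~\ref{thm:hard}).
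\end{itemize}

\section{Preliminaries}
A cooperative game consists of agents $N=\{1,\dots,n\}$ and a value function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Agent $i$ has Shapley value
\[
\phi_i=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(v(S\cup\{i\})-v(S)\bigr).
\]
For $N'\subseteq N$, let $F_s(N')$ be the sum of $v(S)$ over the $s$-element subsets $S$ of $N'$. Grouping coalitions by cardinality gives
\begin{equation}\label{eq:F}
\phi_i=\sum_{s=0}^{n-1}\frac{s!\,(n-s-1)!}{n!}\bigl(F_{s+1}(N)-F_{s+1}(N\setminus\{i\})-F_s(N\setminus\{i\})\bigr).
\end{equation}
Our algorithms compute the numbers $F_s(N)$, and a second run without agent $i$ then yields $\phi_i$. Arithmetic operations are on numbers of polynomial bit length. Logarithms are binary, and $[C]$ is $1$ if condition $C$ holds and $0$ otherwise.

\section{Knapsack Budgeted Games}
The input is an integer bin size $B$ and, for each agent $j$, an integer length $1\le l_j\le B$ and an integer weight $w_j\ge0$. Deleting an agent of weight zero changes no other Shapley value, so we assume $w_j\ge1$. Write $l(S)$ and $w(S)$ for sums over $S$, and let
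\[
v_c(S)=\max\{w(T):T\subseteq S,\ l(T)\le c\},\qquad v=v_B .
\]
The \emph{profile} of $S$ is $(v_0(S),\dots,v_B(S))$. We put $L=\max_jl_j$, $P=\max_jw_j$ and $W=\lceil B\max_jw_j/l_j\rceil$. In~\cite{BKMW}, $B$ and $W$ are called $l_{\mathrm{bin}}$ and $w_{\max}$. The \emph{type} of agent $j$ is $(l_j,w_j)$, and $\tau\le\min\{n,LP\}$ is the number of types that occur. We number the agents by non-increasing $w_j/l_j$, keeping equal types consecutive.

Our exchange arguments apply to lengths and to weights alike. We fix a \emph{size} function $a$, equal to either $l$ or $w$. A subset $X$ of a sequence $Q$ of agents is \emph{irreplaceable} if there are no nonempty $Y\subseteq X$ and $Z\subseteq Q\setminus X$ such that $a(Y)=a(Z)$ and all of $Z$ precedes all of $Y$. This property is preserved when $X$ and $Q$ are restricted to a subsequence.

Among the subsets attaining $v_c(S)$, let $T_c(S)$ be the one that maximizes $\sum_{j\in T}2^{-j}$.

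\begin{lemma}\label{lem:exchange}
The set $T_c(S)$ is irreplaceable in $S$ read in increasing order. Equivalently, $S\setminus T_c(S)$ is irreplaceable in $S$ read in decreasing order.
\end{lemma}
\begin{proof}
Suppose $Y$ and $Z$ violate the first statement. Then $w(Z)/l(Z)\ge w(Y)/l(Y)$. For either choice of $a$, the equality $a(Y)=a(Z)$ gives $l(Z)\le l(Y)$ and $w(Z)\ge w(Y)$. Replacing $Y$ by $Z$ yields an optimal set with a larger value of $\sum2^{-j}$, a contradiction. \qed
\end{proof}

\section{The Shapley Value for Small Lengths or Weights}\label{sec:small}
Our first algorithm has an exponent that depends only on the largest size of a single agent.

\begin{theorem}\label{thm:small}
Let $k$ be either $L$ or $P$. In a knapsack budgeted game with any bin size, the Shapley value of an agent can be computed with
\[
n^4L\,(2+\tau/k)^{O(k\log 2k)}
\]
arithmetic operations. In particular, $n^4(2+\min\{n,P\})^{O(L\log2L)}$ operations suffice, and so do $n^4L(2+\min\{n,L\})^{O(P\log2P)}$.
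\end{theorem}

The algorithm of~\cite{BKMW} groups coalitions by their whole profile. We instead write $v(S)$ as the weight of the greedy solution plus a correction. The greedy weight is additive, so it can be summed over coalitions without being stored in the state. The correction depends only on the free space in the bin and on $O(k\log2k)$ agents, which we select while scanning away from the point where the greedy solution stops.

Take $a=l$ if $k=L$, and $a=w$ otherwise. If $l(S)>B$, the \emph{break agent} of $S$ is the smallest $b\in S$ with $l(\{j\in S:j\le b\})>B$. We split $S$ into $G=\{j\in S:j<b\}$ and $H=S\setminus G$, and put
\[
X^-=G\setminus T_B(S),\qquad X^+=H\cap T_B(S).
\]
We use two lemmas, both proved in Appendix~\ref{app:small}. The first is the known proximity bound~\cite{EW,PRW}. The second is our one-pass counterpart of the theorem of He and Xu~\cite{HeXu}.

\begin{lemma}\label{lem:prox}
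$|X^-|+|X^+|<2k$.
\end{lemma}

\begin{lemma}\label{lem:filter}
Let $\Lambda$ be a power of two and $m$ a positive integer. There is a polynomial-time \emph{filter} that reads a sequence of agents with sizes in $(\Lambda/2,\Lambda]$ and keeps or drops each agent on arrival, such that:
\begin{enumerate}
\item each decision depends only on the current size and the sequence of sizes kept so far;
\item $O(m+\Lambda\log2m)$ agents are kept;
\item every irreplaceable set of at most $m$ agents is kept in full.
\end{enumerate}
\end{lemma}

We call the sizes in $(\Lambda/2,\Lambda]$ \emph{class} $\Lambda$. Suppose we read a set of agents in increasing or decreasing order and run one filter for each class. The \emph{signature} of the set is the multiset of the types kept. Since equal types are consecutive, the signature determines the sequence of sizes kept. By the first property, the current signature and the next agent therefore determine the next signature.

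\begin{proof}(of Theorem~\ref{thm:small})
Use $m=2k$ for every class $\Lambda<2k$. Together the filters keep at most
\[
\kappa=\sum_\Lambda O(k+\Lambda\log 4k)=O(k\log2k)
\]
agents, and we may assume $\kappa\ge k$. The number of signatures is at most
\[
\Gamma=\binom{\tau+\kappa}{\kappa}\le\bigl(e(1+\tau/k)\bigr)^\kappa .
\]

Consider a coalition $S$ with break agent $b$. Let $K^-$ be the signature of $G$ read in decreasing order, and $K^+$ that of $H$ read in increasing order. By Lemma~\ref{lem:exchange}, $X^-$ and $X^+$ are irreplaceable in these two sequences. By Lemmas~\ref{lem:prox} and~\ref{lem:filter}, both sets are kept. Define $\gamma(K^-,K^+,r)$ as the maximum of $w(Y^+)-w(Y^-)$ over submultisets $Y^\pm\subseteq K^\pm$ with $l(Y^+)-l(Y^-)\le r$. Then
\begin{equation}\label{eq:corr}
v(S)=w(G)+\gamma\bigl(K^-,K^+,B-l(G)\bigr),
\end{equation}
because every pair in the maximum describes a feasible subset of $S$, and one of these subsets is $T_B(S)$.

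It remains to sum~\eqref{eq:corr}. Fix $b$. Let $c^-(s,\lambda,K)$ count the sets $G\subseteq\{1,\dots,b-1\}$ with cardinality $s$, length $\lambda\le\min\{B,nL\}$ and signature $K$. Let $g^-(s,\lambda,K)$ be the sum of $w(G)$ over the same sets. We compute both tables by starting from the empty set and processing $j=b-1,\dots,1$. At step $j$, an old entry with values $(c,g)$ at $(s,\lambda,K)$ is carried over, and also contributes $(c,g+w_jc)$ to the entry $(s+1,\lambda+l_j,K')$. Here $K'$ is the signature that follows $K$ on reading $j$. In the same way, reading $b,\dots,n$, we compute the number $c^+(s,K)$ of sets $H\subseteq\{b,\dots,n\}$ that contain $b$ and have cardinality $s$ and signature $K$.

The coalitions with break agent $b$ are exactly the unions $G\cup H$ with $B-l_b<l(G)\le B$. Their contribution to $F_s(N)$ is
\[
\sum\Bigl(g^-(s_1,\lambda,K^-)+c^-(s_1,\lambda,K^-)\,\gamma(K^-,K^+,B-\lambda)\Bigr)\,c^+(s_2,K^+),
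\]
summed over $s_1+s_2=s$, over $B-l_b<\lambda\le B$ and over all $K^-,K^+$. Coalitions with no break agent have $v(S)=w(S)$, and their contribution is read from the table $g^-$ for $b=n+1$.

For each $b$, the tables take $O(n^3L\Gamma)$ updates, and the sums have $O(n^2L\Gamma^2)$ terms in total. Each value of $\gamma$ is found by trying at most $4^\kappa$ pairs. Altogether we use $n^4L\,\Gamma^{O(1)}2^{O(\kappa)}$ operations, and~\eqref{eq:F} gives the first bound. The other two follow from $\tau\le\min\{n,LP\}$. \qed
\end{proof}

\section{The Shapley Value for Arbitrary Lengths}\label{sec:sub}
Theorem~\ref{thm:small} does not help when the weights are large and some agents are nearly as long as the bin. We give two bounds for this case.

\subsection{A Sublinear Exponent}

\begin{theorem}\label{thm:sub}
In a knapsack budgeted game with $B\ge2$, the Shapley value of an agent can be computed in time
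\[
2^{O(B\log^2B)}\;P^{O(B/\log^{1/33}B)}\;n^{O(1)} .
\]
\end{theorem}

The proof has three stages. The filter shows that $o(B)$ agents summarize those of intermediate length, so their summaries can be enumerated. Once a summary is fixed, the condition $v(S)\le t$ becomes a large system of inequalities in slightly more than $B$ variables, with few variables in each inequality. We replace this system by a linear combination of small subsystems. Finally, each subsystem gives a sparse sum of products, which we evaluate faster than by enumeration.

Two known tools are needed, and Appendix~\ref{app:sub} proves both. The first rests on the relations of Varchenko and Gelfand~\cite{VG} among indicators of half-spaces.

\begin{lemma}\label{lem:degree}
Let $\chi_1,\dots,\chi_m$ be the indicators of $m$ linear inequalities with integer coefficients on $\ZZ^d$. Over any field, $\chi_1\cdots\chi_m$ is a linear combination of products of at most $d$ of the $\chi_j$. Such a combination can be found with $(m+2)^{O(d)}$ arithmetic operations.
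\end{lemma}

A \emph{network} over a field is a loopless multigraph whose edges, called \emph{wires}, each carry a bit. Every node has a table that assigns a field element to each setting of its wires. The \emph{value} of the network is the sum, over all settings of all wires, of the product of the table entries. The next lemma is a weak form of the algorithms in~\cite{OpenAI,Ring}, and we claim no novelty for it.

\begin{lemma}\label{lem:network}
Let $\Delta\ge1$ and $E\ge2\Delta$. The value of a network with at most $E$ nodes, at most $E$ wires and maximum degree at most $\Delta$ can be computed deterministically with $2^{O(E/\log^{1/16}(E/\Delta))}$ operations.
\end{lemma}

\begin{proof}(of Theorem~\ref{thm:sub})
For $0\le t<BP$, let
\[
Z_t(z)=\sum_{S\subseteq N}[v(S)\le t]\,z^{|S|}.
\]
Since $v(S)=\sum_{t=0}^{BP-1}(1-[v(S)\le t])$, these polynomials determine every $F_s(N)$. Their coefficients lie in $[0,2^n]$. By interpolation and Chinese remaindering, it suffices to evaluate each $Z_t$ at $n+1$ points of $\FF_p$, for each of the first $n+1$ primes $p>n$. Fix $t$, $p$ and $z$.

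Let $q=1+\lceil\log^{1/32}B\rceil$. Call a length $\ell\in\{1,\dots,B\}$ \emph{middle} if $q<\ell\le B/q$, and \emph{outer} otherwise.

\smallskip\noindent\emph{Middle lengths.}
Let $S'$ be the set of agents of $S$ with middle lengths. Take $a=l$ and filter $S'$ in increasing order, using $m=\lceil2B/\Lambda\rceil$ in class $\Lambda$. For every $c\le B$, the set $T_c(S')$ is irreplaceable and has at most $2B/\Lambda$ agents in class $\Lambda$. It is therefore kept, and the signature $K$ has the same profile as $S'$. Only classes with $q<\Lambda<2B/q$ occur, so
\[
|K|\le\sum_\Lambda O\Bigl(\frac B\Lambda+\Lambda\log\frac{2B}\Lambda\Bigr)=O\Bigl(\frac{B\log q}{q}\Bigr).
\]
Hence there are $(BP)^{O(B\log q/q)}$ signatures. A dynamic program as in Theorem~\ref{thm:small} finds, for each $K$, the sum of $z^{|S'|}$ over the sets $S'$ with signature $K$. It remains to evaluate the sum over the outer agents for a fixed $K$.

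\smallskip\noindent\emph{Outer lengths.}
For an outer length $\ell$ and $1\le j\le\lfloor B/\ell\rfloor$, let $y_{\ell,j}$ be the total weight of the $j$ heaviest agents of length $\ell$ in $S$, or of all of them if there are fewer. Put $y_{\ell,0}=0$. The number $d$ of variables $y_{\ell,j}$ with $j\ge1$ satisfies $B\le d=O(B\log q)$. The condition $v(S)\le t$ holds exactly when
\begin{equation}\label{eq:system}
\sum_\ell y_{\ell,j_\ell}\le t-v_{B-\sum_\ell \ell j_\ell}(K)
\end{equation}
for all nonnegative integer vectors $(j_\ell)$, indexed by the outer lengths, with $\sum_\ell\ell j_\ell\le B$. Such a vector has at most $q$ nonzero entries with $\ell\le q$, and fewer than $q$ with $\ell>B/q$. So each inequality involves at most $2q$ variables, and there are at most $(d+1)^{2q}$ inequalities. Lemma~\ref{lem:degree} replaces the system by a linear combination of subsystems with at most $d$ inequalities each. The number of subsystems and the cost of finding them are at most $(d+1)^{O(qd)}\le 2^{O(B\log^2B)}$.

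\smallskip\noindent\emph{The sum for one subsystem.}
Fix an outer length $\ell$, omit it from the notation, and let $h=\lfloor B/\ell\rfloor$. Put $u_j=y_j-y_{j-1}$ and $r_j=|\{i\le j:u_i=u_j\}|$. We regard the triple $(y_j,u_j,r_j)$ as a single variable with $\beta=O(\log(BP))$ bits. A sequence of triples is consistent if $y_1=u_1$, $r_1=1$, and for $j<h$,
\[
u_{j+1}\le u_j,\qquad y_{j+1}=y_j+u_{j+1},\qquad r_{j+1}=1+[u_{j+1}=u_j]\,r_j .
\]
Let $n_u$ be the number of agents of type $(\ell,u)$, and let $n_{<u}=\sum_{u'<u}n_{u'}$. The sum of $z^{|A|}$ over the sets $A$ of agents of length $\ell$ that produce a given consistent sequence is
\[
\prod_{\substack{j<h\\u_{j+1}<u_j}}\binom{n_{u_j}}{r_j}z^{r_j}\ \cdot\
\begin{cases}
1&\text{if }u_h=0,\\[2pt]
(1+z)^{n_{<u_h}}\sum_{r\ge r_h}\binom{n_{u_h}}{r}z^r&\text{if }u_h>0.
\end{cases}
\]
Indeed, the sequence fixes the multiplicity in $A$ of every weight above $u_h$. If $u_h>0$, it requires at least $r_h$ agents of weight $u_h$ and leaves the lighter agents free.

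Thus the multiplicities and the consistency conditions form a product of $O(d)$ factors, each involving at most two triples. The subsystem adds at most $d$ factors, each involving at most $2q$ triples. Make every factor a node. Connect the occurrences of each triple by a path of equality nodes, one per occurrence, with $\beta$ wires on every link. Bit strings that encode no triple receive table entry zero. The value of this network is the required sum.

Lemma~\ref{lem:network} applies with $\Delta=\Theta(q\beta)$ and $E=d\Delta$. Since $E/\Delta=d\ge B$, it evaluates the network with $(BP)^{O(Bq\log q/\log^{1/16}B)}$ operations. By the choice of $q$, both $B\log q/q$ and $Bq\log q/\log^{1/16}B$ are $O(B/\log^{1/33}B)$. Multiplying by the numbers of subsystems, signatures and triples $(t,p,z)$ gives the theorem. \qed
\end{proof}

\subsection{A Bound for All Weights}
For moderate weights, the factor $2^{O(B\log^2B)}$ outweighs the gain in Theorem~\ref{thm:sub}. In that range one can restrict the dynamic program of~\cite{BKMW} to the profiles that actually occur. Since $\binom{W+B}{B}\le(W+1)^B$, the resulting bound always improves on~\eqref{eq:old} (see Appendix~\ref{app:sub} for the proof).

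\begin{proposition}\label{prop:profiles}
The Shapley value of an agent can be computed with $O\bigl(B\binom{\min\{W,\tau\}+B}{B}n^2\bigr)$ arithmetic operations.
\end{proposition}

\section{Hardness}\label{sec:hard}
The NP-hardness proof in~\cite{BKMW} needs large numbers, because it relies on the difficulty of evaluating $v$. We show that the Shapley value remains hard when the numbers are small and $v$ is easy to evaluate.

\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<1$. For the exact Shapley value in knapsack budgeted games:
\begin{enumerate}
\item[(a)] The problem is \#P-hard under polynomial-time Turing reductions, even when $B,W\le n^\epsilon$.
\item[(b)] Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm runs in time $f(B)(nP)^{O(1)}$ for a computable function $f$.
\item[(c)] If an algorithm runs in time $2^{B^{O(1)}}(nP)^{O(B^{1-\epsilon})}$, then 3-SAT with $m$ clauses can be decided in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.
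\end{enumerate}
\end{theorem}

Since $L\le B$, parts (b) and (c) also hold with $L$ in place of $B$. The conclusion of (c) is much stronger than the running time $2^{o(m)}$ that refutes the Exponential Time Hypothesis, and we know of no algorithm that achieves it. If none exists, the exponents $L\log2L$ and $B/\log^{1/33}B$ are optimal up to factors $L^{o(1)}$ and $B^{o(1)}$, among running times of the form in (c).

We first turn Shapley values into counts of coalitions, by the interpolation technique customary in such proofs (see, e.g.,~\cite{Aziz}). Both lemmas of this section are proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:count}
Given a game and an integer $t\ge1$, the numbers $|\{S:|S|=s,\ v(S)\le t\}|$ can be computed in polynomial time from $2(n+1)$ Shapley values. Each queried game arises by adding at most $n+1$ agents of type $(B,t)$ or $(B,t+1)$.
\end{lemma}

We encode graphs by lengths. Given integer vertex labels $0\le\lambda(u)<R/2$, let $B=19R$. An agent for a vertex $u$ or for an edge $uu'$ has length, respectively,
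\begin{equation}\label{eq:lengths}
4R+\lambda(u)\qquad\text{or}\qquad 11R-\lambda(u)-\lambda(u').
\end{equation}
These lengths lie in $[4R,4.5R)$ and $(10R,11R]$. Hence a feasible set has at most four agents. It has length exactly $B$ if and only if it consists of agents for vertices $x,x'$ and an agent for an edge $uu'$ with $\lambda(x)+\lambda(x')=\lambda(u)+\lambda(u')$.

A \emph{grid instance} has a variable with $D$ possible values at each vertex of the grid $\{0,\dots,g-1\}^d$, where $g,d\ge2$, and a binary relation on each grid edge. The question is whether some assignment satisfies all relations. Conditions on a single variable can be absorbed into an incident relation.

\begin{lemma}\label{lem:grid}
Let $B=19(2g)^d$. A grid instance can be decided in time $2^{O(B)}D^{O(1)}$ using Shapley values of games with bin size $B$ and $n,P\le(BD)^{O(1)}$.
\end{lemma}

\begin{proof}(of Theorem~\ref{thm:hard})
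(a) Counting the independent sets of a graph is \#P-hard~\cite{Valiant}. Take a graph on $\{1,\dots,\nu\}$ with $\mu\ge1$ edges. Let $\lambda(u)=u+2\nu u^2$ and $R=2\lambda(\nu)+1$. For distinct $u,u'$, the sum of the labels determines $u+u'$ and $u^2+u'^2$, and so determines the pair. Create one agent for each vertex and $r=\nu+\lceil B^{1/\epsilon}\rceil$ agents for each edge, with lengths~\eqref{eq:lengths} and weights equal to lengths.

Now $v(S)\le B-1$ exactly when $S$ contains no edge agent together with the agents of both its ends. The number of such coalitions is $\sum_U2^{r(\mu-e(U))}$, where $U$ ranges over the vertex sets and $e(U)$ counts the edges inside $U$. Since $r>\nu$, dividing by $2^{r\mu}$ and rounding down gives the number of independent sets. Lemma~\ref{lem:count} obtains this count from games with $W=B\le n^\epsilon$.

(b) We use the standard encoding of the W[1]-hard problem of finding a $g$-clique. Position $(i,j)$ of a $g\times g$ grid holds a pair of vertices, equal if $i=j$ and adjacent otherwise. Neighbors in a row agree on the first vertex, and neighbors in a column agree on the second. Lemma~\ref{lem:grid} applies with $B=76g^2$.

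(c) We route the formula through a grid of high dimension, in the spirit of~\cite{MS}. After a linear increase in $m$, we may assume that each variable occurs at most three times. Let $d=\lceil2/\epsilon\rceil$, and let $g=\Theta(m^\eta)$ be a power of two. Choose the constant $\eta>0$ so small that $g^{2d}\le m$ and that the factors $2^{B^{O(1)}}$, for $B=19(2g)^d$, are $2^{O(\sqrt m)}$.

Place the variables and clauses at uniformly random grid vertices. For each occurrence, join the variable to the clause by the path that corrects the coordinates in order. A path visits a given vertex with probability at most $dg^{1-d}$, and shares its variable or clause with at most four other paths. The number of paths through a vertex thus has mean at most $\theta=3mdg^{1-d}$ and variance at most $5\theta$. Since $5g^d/\theta<1$, Chebyshev's inequality gives a placement with at most $2\theta$ paths through every vertex. Only four-wise independence was used, so we can find this placement by searching a sample space of polynomial size~\cite{ABI}.

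Let each grid vertex hold an assignment to the variables whose paths visit it. Require that neighbors agree on common variables and that each clause is satisfied at its vertex. The vertices holding any one variable form a connected set, so this grid instance is equivalent to the formula. It has $\log D=O(mg^{1-d})$, while $B^{1-\epsilon}=O(g^{d-2})$. By Lemma~\ref{lem:grid}, the assumed algorithm decides it in time $2^{O(\sqrt m+m/g)}$. \qed
\end{proof}

\section{Further Discussion}
We have replaced the exponent $B+1$ in~\eqref{eq:old} by $O(L\log2L)$ or $O(P\log2P)$, and, at the cost of a factor depending on $B$ and a polynomial in $n$, by $o(B)$. The first two bounds make large bins tractable when the agents are small. The third has very large constants and is of theoretical interest only. We have not optimized the power $1/33$, and a stronger form of Lemma~\ref{lem:network} would raise it.

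Two questions remain. We do not know whether the exponent in Theorem~\ref{thm:small} can be lowered to $O(k)$. We also do not know whether time $(W+1)^{o(B)}n^{O(1)}$ is possible when $W$ is an arbitrary fixed power of $B$.

\appendix

\section{Missing Proofs from Section~\ref{sec:small}}\label{app:small}
We begin with two classical facts about sums.

\begin{lemma}\label{lem:walk}
Let $Y$ and $Z$ be sets of agents with sizes in $\{1,\dots,\Lambda\}$. They have nonempty subsets of equal total size if either (i) $|Y|,|Z|\ge2\Lambda$, or (ii) $|Y|+|Z|\ge2\Lambda$ and $|a(Y)-a(Z)|<\Lambda$.
\end{lemma}
\begin{proof}
Start a walk at $0$. From a nonpositive position, add the size of an unused member of $Y$. From a positive position, subtract the size of an unused member of $Z$. The walk stays in $\{-\Lambda+1,\dots,\Lambda\}$. In case (i) it can take $2\Lambda$ steps. In case (ii), if the required set runs out, use the rest of the other set. The walk then moves monotonically to $a(Y)-a(Z)$, so it stays in the same range and again takes at least $2\Lambda$ steps. In both cases a position repeats, and the steps between the two visits give the subsets. \qed
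\end{proof}

\begin{lemma}\label{lem:zero}
Let $h$ be a positive integer. If $A\subseteq\ZZ/\ell\ZZ$ and $h|A|\ge\ell$, then some sum of between $1$ and $h$ elements of $A$, with repetitions allowed, is zero.
\end{lemma}
\begin{proof}
Scherk's theorem~\cite{Scherk} states that if finite subsets $U,V$ of an abelian group both contain $0$, and $u+v=0$ with $u\in U$, $v\in V$ forces $u=v=0$, then $|U+V|\ge|U|+|V|-1$. Suppose there is no such zero sum, so that in particular $0\notin A$. Let $A_j$ be the set of sums of at most $j$ elements of $A$, including the empty sum. For $1\le j<h$, the theorem applies to $A_j$ and $A_1$ and gives $|A_{j+1}|\ge|A_j|+|A|$. Hence $|A_h|\ge h|A|+1>\ell$, which is impossible. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:prox})
Write $T=T_B(S)$. We claim that $|a(T)-a(G)|<k$. If $a=l$, both $l(T)$ and $l(G)$ lie in $(B-L,B]$. For $G$ this follows from the definition of $b$. For $T$ it holds because some agent of $S$ is omitted and all weights are positive. If $a=w$, the ordering of the agents gives
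\[
0\le w(T)-w(G)\le\frac{w_b}{l_b}\bigl(l(X^+)-l(X^-)\bigr)\le\frac{w_b}{l_b}\bigl(B-l(G)\bigr)<w_b\le P .
\]
In both cases $|a(X^+)-a(X^-)|<k$. All of $X^-$ precedes all of $X^+$, so by Lemma~\ref{lem:exchange} these sets have no nonempty subsets of equal total size. Lemma~\ref{lem:walk}(ii) completes the proof. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:filter})
\emph{The rule.} The first $m+2\Lambda$ agents form the \emph{head} and are all kept. The others form the \emph{tail}. The \emph{rank} of a tail agent is one more than the number of tail agents of the same size kept before it. For $r\in\{2,4,8,\dots\}$, a size becomes \emph{$r$-late} if, when its agent of rank $r$ is kept, at least $6\Lambda/r$ other sizes already have $r$ kept tail agents each. A tail agent is dropped if its rank exceeds $m$, or if its rank is $2r$ and its size is $r$-late. Otherwise it is kept. The first property is immediate. Note that once an agent is dropped, so is every later agent of its size.

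\smallskip\noindent\emph{The number kept.} At most $3\Lambda$ kept tail agents have rank below $4$. A kept agent with rank in $[2r,4r)$ has a size that reached rank $r$ without becoming $r$-late. There are at most $\lceil6\Lambda/r\rceil$ such sizes, and they account for at most $12\Lambda+2r$ agents with these ranks. Summing over the powers of two $2\le r\le m/2$ and adding the head gives $O(m+\Lambda\log2m)$.

\smallskip\noindent\emph{Correctness.} Let $X$ be irreplaceable with $|X|\le m$, and suppose it contains a dropped agent of size $\ell$. At least $2\Lambda$ head agents lie outside $X$. By Lemma~\ref{lem:walk}(i), $X$ therefore has fewer than $2\Lambda$ tail agents.

Together with any agent, $X$ contains all earlier agents of the same size, since otherwise a one-for-one exchange would exist. Hence the dropped agent has rank at most $m$. Its rank must then be $2r$ with $\ell$ being $r$-late, and $X$ contains the $r$ kept agents of size $\ell$ with ranks $r,\dots,2r-1$. Call this set of agents $Y_0$.

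At least $6\Lambda/r$ other sizes each have $r$ tail agents that precede all of $Y_0$. For fewer than $4\Lambda/r$ of these sizes, $X$ contains $r/2$ or more of those agents. So there is a set $A$ of at least $2\Lambda/r$ sizes, each having $r/2$ agents that lie outside $X$ and precede $Y_0$.

Sizes in the class differ by less than $\Lambda/2<\ell$, so the members of $A$ are distinct modulo $\ell$. Also $(r/2)|A|\ge\Lambda\ge\ell$. By Lemma~\ref{lem:zero}, a sum of at most $r/2$ members of $A$ equals $j\ell$ for some $j\ge1$. This sum is the total size of a set $Z$ of agents outside $X$ that precede $Y_0$. Since $j\ell\le r\Lambda/2<r\ell$, there is a set $Y\subseteq Y_0$ of $j$ agents, and $a(Y)=a(Z)$. This contradicts the irreplaceability of $X$. \qed
\end{proof}

\section{Missing Proofs from Section~\ref{sec:sub}}\label{app:sub}

\begin{proof}(Lemma~\ref{lem:degree})
Shifting each threshold by $1/2$, write $\chi_j=[f_j>0]$, where $f_j$ is affine and does not vanish on $\ZZ^d$. For any set $J$ of $d+1$ indices, linear algebra gives rationals $\lambda_j$, not all zero, for which $\sum_{j\in J}\lambda_jf_j$ is constant. After a change of sign, the constant is at most $0$. No point can then have $f_j>0$ whenever $\lambda_j>0$ and $f_j<0$ for all other $j\in J$. Therefore
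\[
\prod_{j\in J:\ \lambda_j>0}\chi_j\prod_{j\in J:\ \lambda_j\le0}(1-\chi_j)=0\qquad\text{on }\ZZ^d .
\]
Expanding expresses $\prod_{j\in J}\chi_j$ as a signed sum of its proper subproducts.

Now multiply by $\chi_1,\dots,\chi_m$ one at a time, using $\chi_j^2=\chi_j$. After each multiplication, rewrite the products of degree $d+1$ as above and collect terms. At most $(m+1)^d$ products remain after each round, and each rewriting costs $2^{O(d)}$ operations. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:network})
Following the scheme described in~\cite{Ring}, we place the nodes in a grid and merge either its rows or its columns. Let $g_0$ be a sufficiently large constant power of two.

\smallskip\noindent\emph{Reduction step.} Let $g\ge g_0$ be a power of two with $1\le\Delta\le4E/g^5$. We show that the value is the sum of the values of at most $2(E+1)^{g^2}$ networks. Each has $g$ nodes, at most $E'=0.9E$ wires and maximum degree at most $4E'/g$, and can be built with $2^{O(E/g)}$ operations.

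Place each node in a uniformly random cell of a $g\times g$ grid. The ends of a wire share a row or column with probability at most $2/g$. Every other wire lies on one of the two diagonals of a unique rectangle, meaning a choice of two rows and two columns. In each rectangle, form as many disjoint pairs as possible, each consisting of one wire from either diagonal.

For a fixed rectangle, let $\xi_e$ be $1$ or $-1$ if wire $e$ lies on its first or second diagonal, and $0$ otherwise. The rectangle leaves $|\sum_e\xi_e|$ wires unpaired. Each $\xi_e$ has mean $0$ and second moment $4/g^4$, and wires with no common node give independent variables. Hence $\sum_e\xi_e$ has second moment at most $8E\Delta/g^4$. There are at most $g^4/4$ rectangles, so the expected total number of unpaired wires is at most
\[
\frac{2E}g+\frac{g^2}{4}\sqrt{8E\Delta}\le\frac{2E}g+\frac{\sqrt2\,E}{\sqrt g}.
\]
The sum of the degrees in a given row or column has mean at most $2E/g$ and variance at most $2E\Delta/g$. It exceeds $3E/g$ with probability at most $8/g^4$. Thus some placement leaves at most $E/1000$ wires unpaired and has degree sum at most $3E/g$ in every row and column. Four-wise independence suffices for these estimates, so we can find such a placement in polynomial time~\cite{ABI}.

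For each of the $m\le E/2$ pairs, give the four wire ends their own bits $x_1,x_2,x_3,x_4$, at the top left, top right, bottom left and bottom right corners. The value is unchanged if we insert the factor
\[
[x_1=x_4][x_2=x_3]=\underbrace{[x_1=x_3][x_2=x_4]}_{\mathsf V}+\underbrace{(x_2-x_1)(x_3-x_4)}_{\mathsf H}.
\]
This identity is checked directly, separating the cases $x_1=x_2$ and $x_1\ne x_2$. As a $4\times4$ matrix indexed by the top bits and the bottom bits, $\mathsf H$ has rank one. As a matrix indexed by the left bits and the right bits, $\mathsf V$ has rank one.

Expand the product of the $m$ factors $\mathsf V+\mathsf H$, and first consider the terms that use $\mathsf V$ at most $m/2$ times. For a pair $\pi$ of rows, let $m_\pi$ be the number of wire pairs between them. Group the terms by the vector $(j_\pi)$, where $j_\pi$ of those $m_\pi$ pairs use $\mathsf V$. There are at most $(E+1)^{g^2}$ groups. The sum of a group is a product over $\pi$ of entries of the matrices
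\[
M_\pi=\sum_{|J|=j_\pi}\ \bigotimes_{i=1}^{m_\pi}
\begin{cases}\mathsf V&i\in J,\\ \mathsf H&i\notin J,\end{cases}
\]
where $M_\pi$ is indexed by the bits in the upper row and the bits in the lower row.

Extend a vector $\mathbf h$ spanning the column space of $\mathsf H$ to a basis of four-dimensional space. The column space of $M_\pi$ lies in the span of the tensor products of basis vectors that have at most $j_\pi$ factors different from $\mathbf h$. Hence
\[
\operatorname{rank}M_\pi\le\sum_{i\le j_\pi}\binom{m_\pi}{i}3^i\le r_\pi:=\min\{4^{m_\pi},\,2^{m_\pi}3^{j_\pi}\}.
\]
By Gaussian elimination and padding with zeros, write $M_\pi$ as a product of two matrices whose common index consists of $\lceil\log r_\pi\rceil$ bits. These bits become new wires between the two rows, and each row receives its own factor. Merge everything in a row into one node by summing over its internal bits.

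Since $\lceil\log r_\pi\rceil\le2m_\pi$, the merged node has degree at most $3E/g\le4E'/g$. Each factorization and each merger involves $O(E/g)$ bits and costs $2^{O(E/g)}$ operations. The number of wires is at most
\[
m+\frac m2\log3+g^2+\frac E{1000}\le0.898E+g^2\le0.9E,
\]
where the last inequality uses $g^2\le4E/g^3$. The remaining terms use $\mathsf H$ fewer than $m/2$ times. We treat them in the same way, with columns in place of rows and with $\mathsf V$ as the rank-one matrix. This completes the reduction step.

\smallskip\noindent\emph{Iteration.} Put $g_i=g_0^{5^i}$. If $E/\Delta<g_1$, enumerating all settings meets the bound. Otherwise let $I$ be the largest integer with $g_I\le E/\Delta$, so that $I=\log_5\log(E/\Delta)-O(1)$. Apply the step with $g=g_{I-1},\dots,g_0$ in turn. Since $g_i=g_{i-1}^5$, each step supplies the degree bound that the next one needs. Evaluate the final networks, which have at most $0.9^IE$ wires, by enumeration.

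The step with $g_i$ costs $2^{O(0.9^{I-1-i}E/g_i)}\le2^{O(0.9^IE)}$ per network. Every $g$ used satisfies $g^2\le E^{2/5}$, so $2^{O(\sqrt E)}$ networks arise in all. Finally, $0.9^{16}<1/5$ gives $0.9^I=O(\log^{-1/16}(E/\Delta))$, and the bound follows. \qed
\end{proof}

\begin{proof}(Proposition~\ref{prop:profiles})
A profile is a non-decreasing sequence that starts at $0$ and is bounded by $W$. There are at most $\binom{W+B}B$ such sequences.

We next show that every $S$ has a subset $K$ of at most $B$ agents with the same profile, which bounds the number of profiles by $\binom{\tau+B}B$. Start with $K=\emptyset$. While the profiles differ, let $c\ge1$ be the least capacity with $v_c(K)<v_c(S)$, and choose $j\in T_c(S)\setminus K$. Then
\[
v_c(K\cup\{j\})\ge v_{c-l_j}(K)+w_j=v_{c-l_j}(S)+w_j\ge v_c(S).
\]
After $j$ is added to $K$, the profiles agree up to capacity $c$. So at most $B$ agents are added.

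Process the agents one at a time, as in~\cite{BKMW}, but store only the profiles reached, each with one counter for every cardinality. Adding an agent updates a profile with $O(B)$ operations. At most $2^n$ profiles are ever stored, so sorting them to merge duplicates costs $O(Bn)$ operations per profile and step. The final counters give every $F_s(N)$. \qed
\end{proof}

\section{Missing Proofs from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}(Lemma~\ref{lem:count})
Let $C_s(t)=\sum_{S\subseteq N,\,|S|=s}\max\{t-v(S),0\}$. The desired count is $C_s(t+1)-C_s(t)$, so it suffices to compute $C_s(t)$ from $n+1$ queries.

For $0\le j\le n$, add $j+1$ agents of type $(B,t)$. A new agent contributes nothing to a coalition containing another new agent, and contributes $\max\{t-v(S),0\}$ to $S\subseteq N$. Its Shapley value is therefore
\[
\sum_{s=0}^n\frac{s!\,(n+j-s)!}{(n+j+1)!}\,C_s(t)=\int_0^1(1-x)^j\sum_{s=0}^nC_s(t)\,x^s(1-x)^{n-s}\,dx .
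\]
This linear system in the unknowns $C_s(t)$ is nonsingular. Indeed, a solution of the homogeneous system gives a polynomial of degree at most $n$ that is orthogonal to all such polynomials, and hence is zero. The polynomials $x^s(1-x)^{n-s}$ are linearly independent, so the solution is zero. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:grid})
Use the lengths~\eqref{eq:lengths} with $R=(2g)^d$ and $\lambda(u)=\sum_{i=1}^du_i(2g)^{i-1}$. Adding two labels causes no carries, so $\lambda(x)+\lambda(x')=\lambda(u)+\lambda(u')$ means $x+x'=u+u'$. Many pairs have the same sum. We single out the intended pair by a strictly convex penalty, an idea that goes back to Behrend~\cite{Behrend}.

Let the values be $0,\dots,D-1$, and call a vertex even or odd according to its coordinate sum. Fix a bit $\sigma_e$ for each edge $e$. We create one \emph{group} of agents for each vertex and each edge, and give each agent a \emph{bonus}:
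\begin{itemize}
\item an even vertex $u$ has an agent for each value $\alpha$, with bonus $\alpha-2D^2\|u\|^2$;
\item an odd vertex $u'$ has an agent for each value $\beta$, with bonus $D\beta-2D^2\|u'\|^2$;
\item an edge $e=uu'$, with $u$ even, has an agent for each allowed pair $(\alpha,\beta)$, with bonus $D^2(\|u+u'\|^2+1)-\alpha-D\beta+\sigma_e$.
\end{itemize}
The weight of an agent is $M$ times its length plus its bonus, where $M$ is one more than four times the largest absolute bonus. All weights are positive, there are at most $(d+1)g^d\le B$ groups, and $n,P\le(BD)^{O(1)}$. A set of length less than $B$ has weight less than $MB$. Thus $v(S)\le MB$ exactly when every triple in $S$ of length $B$ has total bonus at most $0$.

Call $S$ a \emph{transversal} if it has exactly one agent from each group. Consider a triple of length $B$ in a transversal. It comes from an edge $e=uu'$, with chosen pair $(\alpha,\beta)$, and from vertices $x,x'$ with $x+x'=u+u'$. One of these vertices is even, with chosen value $\alpha'$, and the other is odd, with chosen value $\beta'$. By the parallelogram law, the total bonus is
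\[
D^2\bigl(1-\|x-x'\|^2\bigr)+(\alpha'-\alpha)+D(\beta'-\beta)+\sigma_e .
\]
If $\{x,x'\}\ne\{u,u'\}$, then $\|x-x'\|^2\ge2$, and the bonus is at most $-D^2+(D^2-1)+1=0$. If $\{x,x'\}=\{u,u'\}$, the bonus is $\delta_e+\sigma_e$, where $\delta_e=(\alpha'-\alpha)+D(\beta'-\beta)$. Note that $\delta_e=0$ exactly when the pair chosen for $e$ matches the values chosen at its ends.

A transversal therefore has $v(S)\le MB$ exactly when $\delta_e+\sigma_e\le0$ for every edge $e$. Since
\[
\sum_\sigma(-1)^{\sum_e\sigma_e}\prod_e[\delta_e+\sigma_e\le0]=\prod_e[\delta_e=0],
\]
the signed sum over $\sigma$ of the numbers of such transversals is the number of solutions of the grid instance.

It remains to count these transversals for a fixed $\sigma$. If there are $s$ groups, the transversals are the $s$-element coalitions that miss no group. We count those with $v(S)\le MB$ by inclusion--exclusion over the sets of deleted groups, applying Lemma~\ref{lem:count} with $t=MB$ to each remaining game. Over all $\sigma$, this takes at most $4^B$ applications of that lemma. \qed
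\end{proof}

\end{document}
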